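# AN EXACT SOLUTION TO A NONPARAMETRIC BAYES PROBLEM: DIRICHLET MIXTURES OF DOUBLE EXPONENTIALS

Claude

*Autonomous unpublished manuscript*

The likelihood on a convolution sieve on the line is integrated against a Dirichlet process. For the double exponential kernel, the integral and the Bayes estimator are found in closed form for every sample, bandwidth and base measure. Given certain one-dimensional integrals of the base measure, they take $O(n^3\log n)$ arithmetic operations, after which the posterior can be sampled exactly. The solution extends, at polynomial cost, to each kernel with a rational characteristic function. Among the Sobolev kernels only those of integer order admit polynomial cost, unless the permanent has circuits of polynomial size. If the base measure has a positive continuous density, the double exponential posterior with nonrandom bandwidth $1/\lambda_n$ is $L^1$ consistent at every density exactly when $\lambda_n\to\infty$ and $\lambda_n=o(n/\log n)$.

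*AMS 2020 subject classifications.* 62G07, 62F15, 68Q25.

*Key words and phrases.* Sieves, Dirichlet process, marginal likelihood, exact sampling, Sobolev kernel.

## 1. Introduction.

The Dirichlet process mixture is the standard Bayesian model for an unknown density, but its posterior is almost never computed exactly. Let $k$ be a bounded density, let $G$ be a Dirichlet process (Ferguson, 1973) whose base measure $\alpha$ has finite mass $M>0$, and let $x_1,\dots,x_n$ be a sample from $h_G=k*G$. Lo (1984) showed that the integrated likelihood $E\prod h_G(x_i)$ equals $W/\{M(M+1)\cdots(M+n-1)\}$, where

$$W=W(\alpha)=\sum_\pi\prod_{S\in\pi}(|S|-1)!\int\prod_{i\in S}k(x_i-\theta)\,\alpha(d\theta). \tag{1.1}$$

The sum runs over all partitions $\pi$ of the sample. For $n=20$ it already has more than $10^{13}$ terms.

The usual remedies are Markov chain simulation (Escobar and West, 1995; Neal, 2000) and analytic approximation (recently Franzolini and Pozza, 2026). The general exact methods take exponential time (Kohonen and Corander, 2016). Faster ones are available for discrete data with a fixed number of components (Fearnhead, 2005), and for sparse kernels of bounded treewidth (Maennel, 2020). For the step kernels of monotone and unimodal models, Brunner and Lo (1989) and Ho (2006) replace partitions by lattice paths. We know of no exact polynomial method for a location mixture with a kernel that is positive on the whole line.

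Walter and Blum (1984) maximized the same likelihood for the kernel $k_\lambda(x)=(\lambda/2)e^{-\lambda|x|}$. This is the case $s=1$ of the kernel of their Sobolev space $H^{-s}$, whose characteristic function is $(1+\omega^2/\lambda^2)^{-s}$. They obtained a closed form by factoring $k_\lambda$ across the order statistics. It is established, however, only when $1/\lambda$ is at most the smallest spacing. The estimate then concentrates on a set of vanishing length and cannot be $L^1$ consistent.

We show here that their factorization solves the Bayes problem, with no restriction on $\lambda$ (Theorem 3.1). We then determine the continuous kernels that admit a solution of this form (Theorem 4.1) and, assuming the permanent is hard, the orders $s$ that admit any solution of polynomial cost (Theorem 4.2). Finally, for base measures with a positive continuous density, we find the nonrandom bandwidths that give consistency at every density (Theorem 5.1). The double exponential sieve thus yields an estimator that is explicit and consistent at the same time.

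The lattice paths just mentioned are the nearest precedent for our method. They handle dependence running in one direction, whereas here it runs in both. Related counts appear in Guay-Paquet and Petersen (2014) for the total displacement of a permutation, and in Barvinok (1996) for permanents of fixed rank. The link between rational spectra and finite state goes back to the theory of Gaussian processes (Doob, 1944).

## 2. Three forms of the integrated likelihood.

The first form is (1.1), whose terms describe the whole posterior (Lo, 1984). Let $\theta_i$ be the latent location of $x_i$. To draw from the posterior, choose $\pi$ with probability proportional to its term. Give each block $S$ a common location with law proportional to $\prod_{i\in S}k(x_i-\theta)\,\alpha(d\theta)$. Given these locations, $G$ is a Dirichlet process with base measure $\alpha+\sum\delta_{\theta_i}$.

The same conjugacy shows that, when $W>0$, the posterior mean of $G$ is

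$$\hat G(d\theta)=\frac{W(\alpha+\delta_\theta)}{(M+n)\,W(\alpha)}\,\alpha(d\theta). \tag{2.1}$$

The Bayes density estimator is $\hat f=k*\hat G$.

The second form is a derivative. Suppose the characteristic function of $k$ is rational, with denominator of degree $d$. By partial fractions, we may take $k$ to be a combination of $r$ functions $x^le^{-\rho x}$ on $x\ge0$ and of $r'$ functions $x^le^{\rho x}$ on $x<0$. Here $\operatorname{Re}\rho>0$ and $r+r'=d$. The binomial theorem gives

$$k(x-\theta)=\begin{cases}A(x)\cdot u(\theta),&\theta\le x,\\ B(x)\cdot v(\theta),&\theta>x,\end{cases} \tag{2.2}$$

where $u$ has $r$ components $\theta^le^{\rho\theta}$, $v$ has $r'$ components $\theta^le^{-\rho\theta}$, and the products are bilinear. For $k_\lambda$ we have $d=2$, and all four factors are scalars:

$$u=e^{\lambda\theta},\qquad v=e^{-\lambda\theta},\qquad A=(\lambda/2)e^{-\lambda x},\qquad B=(\lambda/2)e^{\lambda x}.$$

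Order the sample as $x_1\le\dots\le x_n$, and write $A_i=A(x_i)$, $B_i=B(x_i)$. The sample cuts the line into *gaps*

$$I_0=(-\infty,x_1],\qquad I_g=(x_g,x_{g+1}]\quad(0<g<n),\qquad I_n=(x_n,\infty).$$

Since $v$ is never needed on $I_0$, nor $u$ on $I_n$, we set them to zero there. Both are then bounded on every gap. With multi-indices $a,b$, define the formal power series

$$F_g(z,t)=\exp\Big\{-\int_{I_g}\log\big(1-z\cdot u(\theta)-t\cdot v(\theta)\big)\,\alpha(d\theta)\Big\}=\sum_{a,b}\mu_g(a,b)z^at^b. \tag{2.3}$$

This is the transform of Cifarelli and Regazzini (1990), taken one gap at a time. Give each gap its own variables $(z_g,t_g)$, and put

$$\mathcal D_i=A_i\cdot\sum_{g<i}\partial_{z_g}+B_i\cdot\sum_{g\ge i}\partial_{t_g}.$$

**LEMMA 2.1.**

$$W=\mathcal D_1\cdots\mathcal D_n\prod_{g=0}^nF_g(z_g,t_g)\Big|_{0}. \tag{2.4}$$

**PROOF.** For $\theta\in I_g$, (2.2) gives $\mathcal D_i\{z_g\cdot u(\theta)+t_g\cdot v(\theta)\}=k(x_i-\theta)$. Let $H=\sum_g\log F_g(z_g,t_g)$. Expanding the logarithm in (2.3), we find for each nonempty $S$ that

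$$\Big(\prod_{i\in S}\mathcal D_i\Big)H\,\Big|_0=(|S|-1)!\int\prod_{i\in S}k(x_i-\theta)\,\alpha(d\theta).$$

Since $H(0)=0$, Faà di Bruno's formula expresses $\mathcal D_1\cdots\mathcal D_ne^H|_0$ as the sum over partitions of products of these numbers. That sum is (1.1). ∎

The third form is a sum over *allocations*, that is, maps $\gamma:\{1,\dots,n\}\to\{0,\dots,n\}$. Keep in each $\mathcal D_i$ only the term with $g=\gamma(i)$. In the proof above this restricts $k(x_i-\theta)$ to $\theta\in I_{\gamma(i)}$. The result is therefore $W$ times the posterior probability that $\theta_i\in I_{\gamma(i)}$ for all $i$. For $k_\lambda$ it equals

$$\prod_{\gamma(i)<i}A_i\ \prod_{\gamma(i)\ge i}B_i\ \prod_g a_g!\,b_g!\,\mu_g(a_g,b_g). \tag{2.5}$$

Here $a_g$ counts the $i>g$ with $\gamma(i)=g$, and $b_g$ counts the $i\le g$ with $\gamma(i)=g$.

There are even more allocations than partitions. But (2.5) depends only on the counts and on the direction in which each observation is sent, and these can be followed in one pass along the line.

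## 3. The solution to the integration problem.

Let $z$ and $y$ be vectors of $r$ and $r'$ variables. The operators below act on power series in $z$ that are polynomials in $y$. Costs are counted in exact arithmetic operations.

**THEOREM 3.1.** *Let $k$ have a rational characteristic function with denominator of degree $d$. For every finite base measure and every sample,*

$$W=F_n(z,\partial_y)\,D_n\,F_{n-1}(z,\partial_y)\,D_{n-1}\cdots D_1\,F_0(z,\partial_y)\,1\,\Big|_{z=y=0}, \tag{3.1}$$

*where $D_i=A_i\cdot\partial_z+B_i\cdot y$. Moreover:*

*(i) If $W>0$, the density $d\hat G/d\alpha$ is on each gap a polynomial of degree at most $n$ in $u,v$. For fixed $d$, $W$ and all these polynomials can be computed in $O(n^{d+1}\log n)$ operations from the $A_i$, the $B_i$, and the integrals $\int_{I_g}u^av^b\,d\alpha$ with $|a|\le n-g$, $|b|\le g$.*

*(ii) For $k=k_\lambda$ and any $\lambda>0$, the cost is $O(n^3\log n)$ and*

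$$\hat G(d\theta)=\sum_{j=-g}^{n-g}p_{gj}\,e^{j\lambda\theta}\,\alpha(d\theta)\quad\text{on }I_g,\qquad p_{gj}\ge0. \tag{3.2}$$

*After this computation, independent exact posterior draws of $(\theta_1,\dots,\theta_n)$ are available. Each takes $O(n^2)$ operations and uniform random numbers, and at most $n$ draws from laws proportional to $e^{j\lambda\theta}\alpha(d\theta)$ on a gap.*

**REMARK 3.1.** For $k_\lambda$ the base measure enters only through the $(n+1)^2$ numbers

$$m_g(j)=\int_{I_g}e^{j\lambda\theta}\,\alpha(d\theta),\qquad -g\le j\le n-g.$$

These are elementary when $\alpha$ is uniform or double exponential, and are given by the error function when $\alpha$ is normal. The coefficients of $\log F_g$ are

$$\kappa_g(a,b)=\frac{(a+b-1)!}{a!\,b!}\,m_g(a-b),\qquad a+b\ge1.$$

**PROOF.** Formula (3.1) is a consequence of Lemma 2.1 and the following identity.

**LEMMA 3.2.** *The right sides of (2.4) and (3.1) agree for arbitrary formal power series $F_g$ and arbitrary vectors $A_i,B_i$.*

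**PROOF.** For $l\le i$, let $\mathcal D_l^{(i)}$ be $\mathcal D_l$ with $\sum_{g>i}\partial_{t_g}$ replaced by $y$. Define

$$\Phi_i(z,y)=\mathcal D_1^{(i)}\cdots\mathcal D_i^{(i)}\prod_{g\le i}F_g(z_g,t_g)\,\Big|_{z_0=\dots=z_i=z,\ \ t_0=\dots=t_i=0}.$$

Then $\Phi_0=F_0(z,\partial_y)1$, and $\Phi_n(0,0)$ is the right side of (2.4). It suffices to show that

$$\Phi_i=F_i(z,\partial_y)\,D_i\Phi_{i-1}. \tag{3.3}$$

For $l<i$, the operator $\mathcal D_l^{(i)}$ is $\mathcal D_l^{(i-1)}$ with $y+\partial_{t_i}$ in place of $y$. Also

$$\mathcal D_i^{(i)}=A_i\cdot\sum_{g<i}\partial_{z_g}+B_i\cdot(y+\partial_{t_i}).$$

None of these operators involves $z_i$. By the chain rule, $\sum_{g<i}\partial_{z_g}$ becomes $\partial_z$ when $z_0,\dots,z_{i-1}$ are set equal to $z$. Hence, with $Q=D_i\Phi_{i-1}$,

$$\Phi_i(z,y)=Q(z,y+\partial_t)F_i(z,t)\big|_{t=0}.$$

Taylor's formula gives $Q(z,y+\partial_t)\,t^b|_{t=0}=\partial_y^bQ(z,y)$, and (3.3) follows. ∎

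We return to the theorem and count operations. The degree of $\Phi_i$ in $y$ is at most $i$. Each $D_l$ lowers the degree in $z$ by at most one, and no $F_l(z,\partial_y)$ lowers it. Terms of $\Phi_i$ of degree above $n-i$ in $z$ may therefore be dropped. Likewise only the coefficients of $F_i$, and hence of $\log F_i$, with $|a|\le n-i$ and $|b|\le i$ are needed.

Store each series by its $O(n^d)$ coefficients $c(p,q)$ in the basis $z^py^q/q!$. Applying $D_i$ takes $O(n^d)$ operations. Applying $F_i(z,\partial_y)$ produces the array

$$c'(p,q)=\sum_{a,b}\mu_i(a,b)\,c(p-a,q+b). \tag{3.4}$$

This is a $d$-dimensional convolution, which the fast Fourier transform computes in $O(n^d\log n)$ operations.

The coefficients $\mu_i$ cost no more. Substitute $(z,t)=\xi(1,\omega_2,\dots,\omega_d)$, where the $\omega_j$ range over the $N$th roots of unity and $N$ is the power of two in $(n,2n]$. For each of the $N^{d-1}$ choices, exponentiate $\log F_i$ modulo $\xi^{n+1}$. This takes $O(n\log n)$ operations per choice (Brent, 1976). The evaluations, and the recovery of each homogeneous part of $F_i$, are fast Fourier transforms. Thus the whole pass costs $O(n^{d+1}\log n)$.

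Next we find $\hat G$. For $\theta\in I_g$, adding $\delta_\theta$ to $\alpha$ multiplies $F_g$ by $(1-z\cdot u(\theta)-t\cdot v(\theta))^{-1}$ and changes nothing else. Let $\Lambda_g$ be the linear functional that applies the factors of (3.1) to the left of $F_g$ and then evaluates at zero. We obtain

$$W(\alpha+\delta_\theta)=\sum_{|a|\le n-g,\ |b|\le g}\frac{(|a|+|b|)!}{a!\,b!}\,\Lambda_g\big(z^a\partial_y^b\Phi_g\big)\,u(\theta)^av(\theta)^b. \tag{3.5}$$

The arrays representing the $\Lambda_g$ come from running the transposed steps in reverse order. For each $g$, all the numbers $\Lambda_g(z^a\partial_y^b\Phi_g)$ are then given by one more convolution. With (2.1), this proves (i). For $k_\lambda$ every array is nonnegative and $u^av^b=e^{(a-b)\lambda\theta}$, which gives (3.2).

It remains to sample when $k=k_\lambda$. We draw the counts, then the allocation, and then the partition.

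Call a choice of one monomial $(a_g,b_g)$ from each $F_g$, and of one of the two terms of each $D_i$, a *path*. Expanding (3.1) writes $W$ as a sum of nonnegative values of paths. Apply Lemma 3.2 to the chosen monomials, with the unused $A_i$ or $B_i$ set to zero. It shows that the value of a path is the sum of (2.5) over the allocations having its counts and directions. So we must draw a path with probability proportional to its value.

At each stage a path yields a multiple of a single monomial, and the stored coefficient of that monomial is the total value of the partial paths leading to it. We may therefore draw the path backward, starting from the constant term of $\Phi_n$. At $D_i$ there are two choices. At $F_i$ we choose $(a,b)$ with probability

$$\mu_i(a,b)\,c(p-a,q+b)/c'(p,q).$$

Accumulate these probabilities in order of increasing $a+b$ until they exceed a uniform random number. This costs $O((a_i+b_i+1)^2)$ for the pair selected. As $\sum(a_i+b_i)=n$, the total is $O(n^2)$.

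Given the path, (2.5) shows that all compatible allocations are equally likely. Provide gap $g$ with $a_g$ places for observations sent left. Take those observations in increasing order, and let each choose uniformly among the free places to its left. The number of choices does not depend on the earlier choices, and every assignment to gaps arises in $\prod a_g!$ ways. The assignment is therefore uniform. Treat the observations sent right in the same way, in decreasing order.

Given the allocation, the partitions in different gaps are independent. Suppose gap $g$ holds $a$ observations from its right and $b$ from its left. Apart from the factors $A_i,B_i$, a block with $a'$ and $b'$ members of the two kinds has weight $a'!\,b'!\,\kappa_g(a',b')$. The total weight of all partitions is $a!\,b!\,\mu_g(a,b)$. If $a>0$, the block containing a specified member of the first kind thus has composition $(a',b')$ with probability

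$$\frac{a'\,\kappa_g(a',b')\,\mu_g(a-a',b-b')}{a\,\mu_g(a,b)}. \tag{3.6}$$

If $a=0$, interchange the two kinds. Choose the other members of the block uniformly within each kind, remove the block, and repeat. Searching by increasing $a'+b'$ again costs $O(n^2)$ in all. Finally, the location of the block has law proportional to $e^{(a'-b')\lambda\theta}\alpha(d\theta)$ on $I_g$. ∎

The Dirichlet process is not essential. A *Gibbs-type* prior (Gnedin and Pitman, 2006) gives a partition with $l$ blocks a probability of the form $V_{n,l}\prod_Sw(|S|)$, and gives the blocks independent locations with law $\alpha/M$. Examples are the Pitman–Yor process and the mixtures of finite mixtures of Miller and Harrison (2018).

**COROLLARY 3.3.** *For the kernels of Theorem 3.1 and any Gibbs-type prior, the integrated likelihood and the posterior law of the number of blocks can be computed in $O(n^{d+2}\log n)$ operations. The inputs are those of Theorem 3.1(i), together with $M$, the $V_{n,l}$ and the $w(j)$.*

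**PROOF.** Replace $-\log(1-\xi)$ in (2.3) by $(\zeta/M)\sum_{j\ge1}w(j)\xi^j/j!$. The proof of Lemma 2.1 then gives (1.1) with $\zeta w(|S|)/M$ in place of $(|S|-1)!$, and Lemma 3.2 still applies. The result is a polynomial of degree at most $n$ in $\zeta$, found from $n+1$ evaluations. Its $l$th coefficient, multiplied by $V_{n,l}$, is the joint density of the sample and of the event that there are $l$ blocks. ∎

**REMARK 3.2.** For $k_\lambda$ one can avoid Fourier transforms, at a cost of $O(n^5)$. Evaluate (3.4) directly, and compute $\mu_g$ from the recursion expressing that (3.6) sums to one. No subtraction then occurs, so no accuracy is lost by cancellation. A prior on finitely many values of $(\lambda,M)$ needs one pass for each value.

## 4. The kernels for which there is a solution.

We first ask when a single pass through the order statistics can succeed. Say that $W$ has *width* at most $N$ if

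$$W=T_1(x_1)T_2(x_2)\cdots T_n(x_n)\qquad\text{for all }x_1<\dots<x_n,$$

where the $T_i$ are complex matrices with at most $N$ rows and columns. Here $T_1$ is a row and $T_n$ is a column. The matrices may depend on $n$ and $\alpha$ in any way.

**THEOREM 4.1.** *For a bounded continuous density $k$, the following are equivalent.*

*(i) Some translate of $k$ has a rational characteristic function.*

*(ii) For some $d$, the width of $W$ is at most $(n+1)^d$ for all $n$ and $\alpha$.*

*(iii) For $n=2$, the width of $W$ is bounded uniformly in $\alpha$.*

**PROOF.** Assume (i). A translation of $k$ can be absorbed in $\alpha$, so (3.1) applies. Let $E_x$ be defined as in (2.3), with the oriented integral from $0$ to $x$ and with the $u,v$ of (2.2). For $0<g<n$ we have $F_g=E_{x_{g+1}}E_{x_g}^{-1}$, while $F_0$ depends only on $x_1$ and $F_n$ only on $x_n$.

Let the operators act on polynomials of degree at most $n$ in $z$ and at most $n$ in $y$, discarding higher terms. This does not change (3.1), and the space has dimension at most $(n+1)^d$. Grouping the factors that depend on each $x_i$ gives (ii). Clearly (ii) implies (iii).

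Assume (iii), with bound $N$. Let $L_\theta$ and $R_\theta$ be the restrictions of $k(\cdot-\theta)$ to $(-\infty,0)$ and $(0,\infty)$. For counting measure $\alpha$ on a finite set $T$, and $x_1<0<x_2$,

$$W=(k*\alpha)(x_1)\,(k*\alpha)(x_2)+\sum_{\theta\in T}L_\theta(x_1)R_\theta(x_2).$$

If both families $(L_\theta)_{\theta\in T}$ and $(R_\theta)_{\theta\in T}$ are linearly independent, the last sum has rank $|T|$. Hence $|T|\le N+1$.

Take a maximal such $T$, and let $\mathcal L,\mathcal R$ be the two spans. By maximality, the sets $\{\theta:L_\theta\in\mathcal L\}$ and $\{\theta:R_\theta\in\mathcal R\}$ cover the line. They are closed, since finite-dimensional spaces of functions are closed under pointwise limits. The union of their interiors is therefore dense.

Let $\theta_0$ be interior to the first set, and let $\phi$ be smooth and supported near $\theta_0$. On $(-\infty,0)$ all the derivatives $(k*\phi)^{(j)}=k*\phi^{(j)}$ belong to $\mathcal L$. So $k*\phi$ satisfies there a homogeneous linear differential equation of order at most $N+1$, whose constant coefficients form a unit vector. Let $\phi$ tend to $\delta_{\theta_0}$ along a sequence on which these vectors converge. In the limit $k$ satisfies such an equation, in the sense of distributions, on $(-\infty,-\theta_0)$. It is therefore an exponential polynomial on that half-line. In the same way, if $\theta_0$ is interior to the second set, $k$ is an exponential polynomial on $(-\theta_0,\infty)$.

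Let $a$ be the supremum of the $x$ for which $k$ is an exponential polynomial on $(-\infty,x)$. Let $b$ be the infimum of those for which it is one on $(x,\infty)$. The density of the interiors gives $b\le a$. No nonzero exponential polynomial is integrable on the whole line, so $a<\infty$ and $b>-\infty$. Thus $k(a+\cdot)$ is an integrable exponential polynomial on each side of zero, and its Fourier transform is rational. ∎

Theorem 4.1 does not exclude algorithms of a different kind. To treat these, fix the sample and points $\tau_1,\dots,\tau_J$. Then $W(\sum\alpha_j\delta_{\tau_j})$ is a polynomial in the masses $\alpha_j$. Call $k$ *tractable* if all these polynomials have arithmetic circuits, with arbitrary complex constants, of size bounded by one polynomial in $n+J$. This allows unlimited preliminary computation on the sample and the $\tau_j$. The standard hypothesis of Valiant (1979) is that the permanent has no such circuits of polynomial size.

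**THEOREM 4.2.** *Assume Valiant's hypothesis. For $s>1/2$, the Sobolev kernel with characteristic function $(1+\omega^2/\lambda^2)^{-s}$ is tractable if and only if $s$ is an integer. The normal kernel is not tractable.*

**PROOF.** For integer $s$, use Theorem 3.1 with $d=2s$. The input integrals are linear in the masses. The truncated exponential series and (3.3) then require only additions, multiplications and constants.

For the converse put $k_i=k(x_i-\cdot)$. Suppose that for each even $n$ there is a sample for which

$$\text{the functions }k_i\text{ and }k_ik_j\ (i<j)\text{ are linearly independent.} \tag{4.1}$$

Choose $J=n(n+1)/2$ points at which their values form a nonsingular matrix. Given variables $e_{ij}$, there are masses at these points, linear in the $e_{ij}$, such that

$$\int k_i\,d\alpha=0,\qquad\int k_ik_j\,d\alpha=e_{ij}.$$

The masses need not be positive, but a circuit for $W$ may be evaluated at them.

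Partitions with a singleton now contribute nothing to (1.1). The coefficient of $\zeta^{n/2}$ in $W(\zeta\alpha)$ is therefore the sum of $\prod e_{ij}$ over all pairings of $\{1,\dots,n\}$. Set $e_{ij}=0$ unless $i\le n/2<j$. The sum becomes the permanent of an arbitrary matrix of order $n/2$. By interpolation in $\zeta$, it is computed by $n+1$ copies of a circuit for $W$ and polynomially many further gates. Hence (4.1) rules out tractability.

For the standard normal kernel take $x_i=2^i$. The functions in (4.1) are multiples of $\exp(x_i\theta-\theta^2/2)$ and $\exp((x_i+x_j)\theta-\theta^2)$. Their rates of decay as $\theta\to\infty$ are all different, so they are independent.

For the Sobolev kernel we may take $\lambda=1$. Then $k(x)$ is a multiple of $\chi(|x|)$, where $\chi(x)=x^\nu K_\nu(x)$, $\nu=s-1/2$, and $K_\nu$ is the modified Bessel function. Its series expansion gives

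$$\chi(x)=\chi_0(x)+x^{2\nu}\chi_1(x)\quad(\nu\notin\mathbb Z),\qquad \chi(x)=\chi_0(x)+\chi_1(x)\log x\quad(\nu\in\mathbb Z),$$

with $\chi_0,\chi_1$ entire and $\chi_1\not\equiv0$. If $s$ is not an integer, then either $2\nu\notin\mathbb Z$ or $\nu\in\mathbb Z$. In both cases, continuation once around zero changes $\chi$ by a function $\Delta\chi\not\equiv0$.

Take distinct $x_i$, and suppose that for all $\theta>\max x_i$

$$\sum_ic_i\,\chi(\theta-x_i)+\sum_{i<j}c_{ij}\,\chi(\theta-x_i)\chi(\theta-x_j)=0.$$

Continue this identity along loops in $\mathbb C\setminus\{x_1,\dots,x_n\}$. The branch reached by $\chi(\theta-x_l)$ depends only on the winding number about $x_l$. Use four loops, with winding numbers $(0,0)$, $(1,0)$, $(0,1)$, $(1,1)$ about $(x_i,x_j)$ and zero about the other points. Adding the four identities with signs $+,-,-,+$ leaves

$$c_{ij}\,\Delta\chi(\theta-x_i)\,\Delta\chi(\theta-x_j)=0.$$

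So every $c_{ij}$ vanishes. One loop about $x_i$ then gives $c_i=0$, and (4.1) holds. ∎

**REMARK 4.1.** These two theorems concern exact computation with arbitrary base measures. They do not exclude good approximations on the line. In the plane even approximation is NP-hard for the product double exponential kernel.

To see this, let the sample be a set $V\subset\mathbb Z^2$ of $n$ points. Use the kernel $e^{-\lambda\|x\|_1}$, and let $\alpha$ put mass $e^{-3\lambda/2}$ at each point of $V$. Then (1.1) is a sum of exponentials with positive integer coefficients of total at most $(2n)^n$. The largest exponential is $e^{-\lambda q}$, where

$$q=\min_{\emptyset\ne U\subset V}\Big\{\tfrac32|U|+\sum_{x\in V}\operatorname{dist}_1(x,U)\Big\}.$$

A minimizing $U$ leaves no point at distance two or more, since adding such a point would lower the cost. Hence $q=n+\gamma_0/2$, where $\gamma_0$ is the domination number of the grid graph on $V$. If $\lambda$ is a large multiple of $n\log n$, knowing $W$ within a factor $2^n$ determines $\gamma_0$. Finding $\gamma_0$ is NP-hard (Clark, Colbourn and Johnson, 1990).

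## 5. The consistency of the solution.

We return to $k_\lambda$ and let $\lambda=\lambda_n$ depend on the sample size. The usual consistency theorems for Dirichlet mixtures require the true density to lie in the Kullback–Leibler support of the prior, which leads to tail conditions (Ghosal, Ghosh and Ramamoorthi, 1999; Wu and Ghosal, 2008). Gao and van der Vaart (2016) give rates when the truth is itself a double exponential mixture. The next result assumes nothing about the true density. It parallels the theorem of Devroye (1983) for kernel estimators, where the conditions are $\lambda_n\to\infty$ and $\lambda_n/n\to0$.

**THEOREM 5.1.** *Let $\alpha$ be fixed, with a positive continuous density, and let $\lambda_n>0$ be nonrandom. Let $\Pi_n$ be the posterior of $h=k_{\lambda_n}*G$ given an iid sample $X_1,\dots,X_n$ from $f$. Then $\Pi_n(\|h-f\|_1>\varepsilon)\to0$ in probability, for every density $f$ and every $\varepsilon>0$, if and only if*

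$$\lambda_n\to\infty\qquad\text{and}\qquad \lambda_n(\log n)/n\to0. \tag{5.1}$$

*Under (5.1) the Bayes estimator satisfies $E\|\hat f-f\|_1\to0$ for every density $f$.*

**PROOF.** We compare $h$ with the midpoint of $h$ and a good approximation to $f$, a device used for maximum likelihood by Pfanzagl (1988). The following lemma makes it available for the posterior.

**LEMMA 5.2.** *Let $n\ge2$ and $\lambda\ge1$. Let $h^*=k_\lambda*G^*$, where $G^*=\sum_{j=1}^mp_j\delta_{\tau_j}$ is a probability measure on $[-R,R]$. There is $c=c(\alpha,R)>0$ such that, for every sample, the prior expectations satisfy*

$$E\prod_ih_G(x_i)\ \ge\ \Big(\frac{c}{n^2m\lambda}\Big)^m\,E\prod_i\frac{h^*(x_i)+h_G(x_i)}2. \tag{5.2}$$

**PROOF.** By the stick-breaking construction (Sethuraman, 1994),

$$G=\sum_{j\le m}w_j\delta_{\vartheta_j}+\Big(1-\sum_{j\le m}w_j\Big)G'.$$

The weights, the locations and $G'$ are independent. The $\vartheta_j$ are iid with law $\alpha/M$, and $G'$ has the law of $G$. Given the earlier weights, with remaining mass $\sigma$, the next weight has density $(M/\sigma)(1-w/\sigma)^{M-1}$ on $(0,\sigma)$.

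Consider the event that, for all $j\le m$,

$$0\le w_j-p_j/2\le\frac1{2nm},\qquad|\vartheta_j-\tau_j|\le\frac1{n\lambda}.$$

On it the remaining mass is always at least $(1-1/n)/2\ge1/4$. Each conditional density is then at least $M4^{-M}$, so the event has probability at least $\{c'/(n^2m\lambda)\}^m$.

Since $\log k_\lambda$ is $\lambda$-Lipschitz, on this event $h_G\ge(1-1/n)(h^*+h_{G'})/2$. The event is independent of $G'$, and $(1-1/n)^n\ge1/4$. This gives (5.2). ∎

Assume (5.1), and fix $\eta\in(0,1)$. Choose a compactly supported density $f_0$ with $\|f_0-f\|_1\le\eta$. Form $G^*$ by rounding a variable with density $f_0$ to a grid of mesh $\eta/\lambda$. Then $m=O(\lambda)$. Since $k_\lambda*f_0\to f_0$ in $L^1$ and $\|k_\lambda(\cdot-\delta)-k_\lambda\|_1\le\lambda|\delta|$, we have $\|h^*-f\|_1\le3\eta$ for large $n$.

By (5.2), for every sample,

$$\int\prod_i\frac{h^*+h}{2h}(X_i)\,\Pi_n(dh)\le e^{O(\lambda\log n)}=e^{o(n)}. \tag{5.3}$$

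Following Baraud and Birgé (2018), introduce the bounded function

$$\psi(x)=\frac{\sqrt x-1}{\sqrt x+1}=\tanh\big(\tfrac14\log x\big).$$

We have $\log\{(1+x)/2\}\ge2\psi(x)$, because the difference vanishes at $1$ and its derivative has the sign of $x-1$. Write $P_n$ for the empirical measure and $P$ for the true law. Markov's inequality and (5.3) give

$$\Pi_n\{P_n\psi(h^*/h)>\eta\}\to0. \tag{5.4}$$

The functions $\psi(h^*/h)$ are bounded by one and are $(\lambda/2)$-Lipschitz. Given $T$ and $\delta$, divide $[-T,T]$ into $N=O(\lambda)$ cells of length at most $\delta/\lambda$. Approximating each function by a constant on each cell yields

$$E\sup_h|(P_n-P)\psi(h^*/h)|\le\delta+\sqrt{N/n}+2P(|X_1|>T).$$

As $\lambda/n\to0$ and $\delta,T$ are arbitrary, the supremum tends to zero in probability.

Where $f>0$,

$$|\psi(h^*/h)-\psi(f/h)|\le\min\{2,\tfrac14|\log(h^*/f)|\}\le4\,|h^*/f-1|.$$

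Hence $P\psi(f/h)\le P\psi(h^*/h)+12\eta$. In addition,

$$f\psi(f/h)-\frac{f-h}4=\frac{(\sqrt f-\sqrt h)^2(3\sqrt f+\sqrt h)}{4(\sqrt f+\sqrt h)}\ge\frac{(\sqrt f-\sqrt h)^2}4.$$

Integrating gives $P\psi(f/h)\ge\|f-h\|_1^2/16$. With (5.4), these bounds show that

$$\Pi_n\{\|f-h\|_1^2/16>14\eta\}\to0$$

in probability. Since $\eta$ is arbitrary, the posterior is consistent. The assertion about $\hat f$ follows from Jensen's inequality and bounded convergence.

We turn to necessity. Since $h\le\lambda/2$, a bounded subsequence of $\lambda_n$ prevents consistency at a sufficiently narrow uniform density.

Suppose instead that $\lambda\ge c_0n/\log n$ along a subsequence. Along it, $n=O(\lambda\log\lambda)$ and $\log n=O(\log\lambda)$. Let $f$ be a smooth density supported in $[0,1]$. Let $G^*$ be uniform on the points $j/m$, $1\le j\le m=\lceil\lambda\rceil$. Then $h^*\ge1/12$ on $[0,1]$, and (5.2) gives a constant $C_1\ge1$ such that, for large $n$ and almost every sample,

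$$E_G\prod_i\frac{h_G(X_i)}{f(X_i)}\ge e^{-C_1\lambda\log\lambda}. \tag{5.5}$$

Put $K=\lceil2C_1\lambda\rceil$. We claim that, for a small fixed $\varepsilon$, the inequality $\|h_G-f\|_1\le\varepsilon$ forces every set of $K$ points to have $G$-mass at most $1/2$.

Given such a set, smooth the indicator of its $\delta/\lambda$-neighborhood with a mollifier of radius $\delta/\lambda$. The result $\phi$ equals one on the set and satisfies

$$0\le\phi\le1,\qquad\int\phi\le2K\delta/\lambda,\qquad|\phi''|\le C\lambda^2/\delta^2.$$

The differential equation of the kernel says that $G=h_G-\lambda^{-2}h_G''$ in the sense of distributions. Therefore

$$\int\phi\,dG=\int(\phi-\lambda^{-2}\phi'')h_G\le\int\phi\,(f-\lambda^{-2}f'')+\varepsilon(1+C/\delta^2).$$

The last integral is $O(\delta)$. Choosing first $\delta$ and then $\varepsilon$ proves the claim.

In particular, on $U=\{\|h_G-f\|_1\le\varepsilon\}$ the first $K$ stick-breaking weights leave mass at least $1/2$. Minus the logarithm of the remaining mass is a sum of $K$ independent exponential variables of rate $M$. The prior probability of $U$ is thus at most

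$$(M\log2)^K/K!=e^{-(2+o(1))C_1\lambda\log\lambda}.$$

For fixed $G$, the likelihood ratio in (5.5) has expectation at most one under $f$. Hence

$$E\,\Pi_n(U)\le e^{-(1+o(1))C_1\lambda\log\lambda}\to0$$

along the subsequence, and the posterior is inconsistent at $f$. ∎
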